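# A Short Proof of the Non-Injectivity of Piecewise Linear Janossy Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling represents a multiset by summing a function over its $k$-tuples. Reshef and Dym showed that if this function is continuous and piecewise linear, the representation is never injective on multisets of size $n>k$, provided the domain contains a line segment. Their proof rests on a technical theorem about polytope partitions. We give a short direct proof of the full result, by comparing a geometric progression with a small perturbation of it. The proof uses two facts: $k$ homogeneous linear equations in $n>k$ unknowns have a nonzero solution, and at small positive arguments a polynomial has the sign of its lowest-order term. It also yields one explicit family of pairs of multisets on which every such pooling eventually fails.

## 1 Introduction

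Neural networks for point clouds and graphs need to turn multisets into vectors. The deep sets model [10] does this with a sum $\sum_i f(\mathbf x_i)$. More generally, $k$-ary Janossy pooling [7] sums a function $f$ of $k$ arguments over all $k$-tuples from the multiset. Ideally the resulting map is injective, so that no information is lost.

Whether this is possible depends on $f$. Amir et al. [1] showed that deep sets can be injective when $f$ is a network with analytic activations, but not when $f$ is *continuous piecewise linear* (CPwL), as ReLU networks are. On the other hand, sorting gives CPwL multiset functions that are injective and even bi-Lipschitz [2]. Reshef and Dym [8] proved that higher arity does not close this gap: CPwL Janossy pooling is not injective for any $k$ below the multiset size $n$. Their obstruction holds in every embedding dimension, unlike the recent dimension bounds of Syed, Nambiar and Siegel [9] for general continuous $f$.

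The argument in [8] is the only proof of this theorem that we know of in the literature. Most of its work goes into constructing, for a given polytope partition of $\mathbb R^k$, a decreasing vector whose ordered subvectors of length $k$ all lie in the interior of one polytope. This suggests the following question.

**Main Question:** Can two colliding multisets be written down directly, without studying the geometry of the linear regions of $f$?

**Main Results.** They can. Our first result is a short proof of the theorem of [8] in full generality. For a suitable $\boldsymbol\delta$ and all small $\epsilon>0$, the multisets
$$\{\epsilon^i\}_{i=1}^n\qquad\text{and}\qquad\{\epsilon^i+\epsilon^{n+1}\delta_i\}_{i=1}^n,$$
placed along a segment in the domain, have the same image. Our second result, a by-product, is that a single explicit $\boldsymbol\delta$ serves for all $f$ and all $k<n$.

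The restriction to a segment and the linear system defining $\boldsymbol\delta$ come from [8]. Deciding signs by powers of $\epsilon$ is the classical lexicographic perturbation of linear programming [4, 5] and computational geometry [6]. The closest statement we know is due to Bukh and Matoušek [3, Observation 2.2]: a polynomial has constant sign on the ordered tuples of a sufficiently fast-growing sequence. Our contribution is to use this idea to choose both multisets in advance, which makes the partition theorem unnecessary. No cited result is used in our proofs.

**Paper Structure.** Section 2 fixes the definitions. Section 3 contains the complete proof and a comparison with the original one. Section 4 gives the explicit collision, and Section 5 discusses limitations.

## 2 Problem Statement

Let $\mathcal M_n(C)$ denote the multisets of $n$ elements from $C\subseteq\mathbb R^d$. For $1\le k\le n$, the *$k$-ary Janossy pooling* of $f:(\mathbb R^d)^k\to\mathbb R^m$ is
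$$F(\mathbf x_1,\dots,\mathbf x_n)=\frac1{(n-k)!}\sum_{\pi\in S_n}f(\mathbf x_{\pi(1)},\dots,\mathbf x_{\pi(k)})=\sum_{i_1,\dots,i_k\text{ distinct}}f(\mathbf x_{i_1},\dots,\mathbf x_{i_k}).\tag{1}$$
The order of the inputs does not affect $F$, so we regard it as a function of multisets.

A *polytope* is a set, possibly unbounded, defined by finitely many inequalities $\ell\ge0$ with $\ell$ affine. A continuous function is *CPwL* if it is affine on each member of a finite polytope partition of its domain. We use only the following consequence of this definition.

> **(P)** The domain is covered by finitely many polytopes, called *regions*, on each of which the function agrees with an affine map.

If $f$ satisfies (P) and $T$ is affine, then $f\circ T$ satisfies (P): take the preimages of the regions.

Throughout, $I$ ranges over the ascending tuples $1\le i_1<\dots<i_k\le n$. For $\mathbf t\in\mathbb R^n$ we write $\mathbf t_I=(t_{i_1},\dots,t_{i_k})\in\mathbb R^k$.

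## 3 Non-injectivity of Janossy Pooling

**Theorem 3.1** (Reshef and Dym [8, Theorem 3.1])**.** *Suppose that $C\subseteq\mathbb R^d$ contains a line segment, that $f:(\mathbb R^d)^k\to\mathbb R^m$ is CPwL, and that $n>k$. Then the $k$-ary Janossy pooling $F$ of $f$ is not injective on $\mathcal M_n(C)$.*

For intuition, take $d=1$, $k=2$, $n=3$, and compare
$$\{0.1,\ 0.01,\ 0.001\}\qquad\text{with}\qquad\{0.1001,\ 0.0098,\ 0.0011\}.$$
In each multiset the three decreasing pairs add up to $(0.21,\,0.012)$, so summing an affine function over these pairs cannot separate the two. Moreover, all six pairs $(z_1,z_2)$ satisfy $1\gg z_1\gg z_2>0$. Once these scales are far enough apart, a given linear inequality holds for all six pairs or for none, so a piecewise linear function is affine on them.

**Proof of Theorem 3.1.** Let $\{\boldsymbol\alpha+t\mathbf v:0\le t\le1\}\subseteq C$ with $\mathbf v\ne\mathbf0$. For $\mathbf t\in\mathbb R^n$, let $X(\mathbf t)$ be the multiset $\{\boldsymbol\alpha+t_i\mathbf v\}_{i=1}^n$. Sorting the indices in (1) gives
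$$F(X(\mathbf t))=\sum_{\sigma\in S_k}\sum_I f_\sigma(\mathbf t_I),\qquad f_\sigma(\mathbf z):=f(\boldsymbol\alpha+z_{\sigma(1)}\mathbf v,\dots,\boldsymbol\alpha+z_{\sigma(k)}\mathbf v),$$
and each $f_\sigma$ satisfies (P).

*The two multisets.* The system
$$\sum_I\boldsymbol\delta_I=\mathbf 0\tag{2}$$
consists of $k$ homogeneous linear equations in $n>k$ unknowns. Fix a nonzero solution $\boldsymbol\delta\in\mathbb R^n$ and put
$$\mathbf w=(\epsilon,\epsilon^2,\dots,\epsilon^n),\qquad \mathbf w'=\mathbf w+\epsilon^{n+1}\boldsymbol\delta .$$
For small $\epsilon>0$ these are distinct, strictly decreasing vectors in $(0,1)^n$. Hence $X(\mathbf w)$ and $X(\mathbf w')$ are distinct members of $\mathcal M_n(C)$.

*Their tuples share a region.* Let $\ell(\mathbf z)=a_0+a_1z_1+\dots+a_kz_k$ be one of the affine functions defining the regions of $f_\sigma$. For every $I$, both $\ell(\mathbf w_I)$ and $\ell(\mathbf w'_I)$ have the form
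$$a_0+a_1\epsilon^{i_1}+\dots+a_k\epsilon^{i_k}+O(\epsilon^{n+1}),\qquad 0<i_1<\dots<i_k<n+1 .$$
For small $\epsilon$, both therefore have the sign of the first nonzero $a_j$, or both vanish if $\ell\equiv0$. This sign does not depend on $I$. There are finitely many $\sigma$, $\ell$ and $I$, so we can take $\epsilon$ small enough for all of them. Then all the points $\mathbf w_I,\mathbf w'_I$ satisfy the same defining inequalities, and a region of $f_\sigma$ that contains one of them contains them all.

*The sums agree.* On that region $f_\sigma(\mathbf z)=A_\sigma\mathbf z+\mathbf b_\sigma$ for some $A_\sigma$ and $\mathbf b_\sigma$. By (2),
$$F(X(\mathbf w'))-F(X(\mathbf w))=\sum_{\sigma\in S_k}\sum_I A_\sigma(\mathbf w'_I-\mathbf w_I)=\epsilon^{n+1}\sum_{\sigma\in S_k}A_\sigma\sum_I\boldsymbol\delta_I=\mathbf 0.\qquad\blacksquare$$

### 3.1 Comparison with the original proof

The proof in [8] ends with the same system (2), but reaches it through the partition theorem [8, Theorem 3.2]. That theorem occupies an appendix with one lemma and three propositions, which:

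- build $k+1$ points inductively from shrinking balls;
- show that the families of polytopes containing these points are nested;
- isolate a single polytope by affine independence;
- compute barycentric coordinates and apply the accessibility lemma of convex analysis to reach its interior.

The sign computation above replaces this entire appendix. It needs no convexity argument, and it allows regions to overlap or to have empty interior. Since the same $\mathbf w$ works for every $f_\sigma$, we also do not need to symmetrize $f$ and find a partition for the resulting sum.

One could instead obtain tuples in a common region from the hypergraph Ramsey theorem, by a coloring like the one in [3, Section 1]. That would move the work into Ramsey's theorem, which the proof above avoids.

## 4 An explicit collision for all arities

In the proof, $f$ affects only how small $\epsilon$ must be. The dependence of the multisets on $k$ can be removed as well.

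**Theorem 4.1.** *Let $n\ge2$, let $\boldsymbol\alpha,\mathbf v\in\mathbb R^d$ with $\mathbf v\neq\mathbf 0$, and set*
$$X_\epsilon=\big\{\boldsymbol\alpha+\epsilon^i\mathbf v\big\}_{i=1}^n,\qquad Y_\epsilon=\Big\{\boldsymbol\alpha+\Big(\epsilon^i+(-1)^{i-1}\tbinom{n-1}{i-1}\epsilon^{n+1}\Big)\mathbf v\Big\}_{i=1}^n .$$
*Let $k<n$, and let $F$ be the $k$-ary Janossy pooling of any function satisfying (P). Then $X_\epsilon\neq Y_\epsilon$ and $F(X_\epsilon)=F(Y_\epsilon)$ for all sufficiently small $\epsilon>0$.*

**Proof.** By the proof of Theorem 3.1, it suffices to check that $\delta_i=(-1)^{i-1}\binom{n-1}{i-1}$ solves (2). The number of tuples $I$ with $i_j=i$ is
$$p_j(i)=\binom{i-1}{j-1}\binom{n-i}{k-j},$$
which is a polynomial in $i$ of degree $k-1<n-1$. The $j$-th coordinate of $\sum_I\boldsymbol\delta_I$ is $\sum_{i=1}^n(-1)^{i-1}\binom{n-1}{i-1}p_j(i)$. Up to sign, this is an $(n-1)$-st finite difference of $p_j$, so it vanishes. $\blacksquare$

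Consequently, any finite collection of CPwL poolings of arities below $n$ fails on a common pair.

This also covers the variant of (1) in which indices may repeat, as in [9]. Group its terms according to which positions carry equal indices. A group with $r\le k$ distinct indices is the $r$-ary pooling of $f\circ T$, where $T$ is a linear map that duplicates arguments. Theorem 4.1 applies to each group.

## 5 Conclusion, limitations and future work

The non-injectivity of CPwL Janossy pooling follows from a sign computation and a count of equations. The computation determines whether each $\ell$ is positive, zero or negative, so it applies unchanged when the regions in (P) are defined by a mixture of strict and weak inequalities. Both theorems therefore hold for discontinuous piecewise linear functions too.

The threshold for $\epsilon$ depends on $f$, and the colliding multisets become tightly clustered as $\epsilon\to0$. This agrees with the positive result of [8, Theorem 4.3], which we have not revisited: on a compact family of multisets without repeated points, some CPwL deep sets model is injective. It would be interesting to know how well separated the points of a collision can be, given a bound on the number of linear regions.
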